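# Deterring Cartels in Quadratic Finance with Secret Votes and a Noisy Tally

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic Finance lets an uninformed sponsor fund public goods efficiently, but a large cartel can inflate its grant without limit, even when votes are secret. We show how one random draw per good prevents this. We assume secret votes, goods that harm no one, and that every party to a side contract can vote for or against each good. The sponsor perturbs the tally with exponential noise of standard deviation $\sigma$ and refunds votes that have no effect. If utilities are commonly known and concave in the square root of funding, a cartel whose honest votes total at most $\sigma$ can do no better than to leave funding unchanged. This holds for any number of members, even with a mediator and money burning. For square-root utilities the welfare loss is below $\sigma^2$ per good, and this is exactly optimal. Every voluntary, strategy-proof mechanism with nonnegative payments and a smaller worst-case loss, in which best replies exist, lets such a cartel earn arbitrarily much as the population grows. A variant covers all concave utilities. Given one good, utilities concave in the square root of funding and a bound on efficient funding, it resists every coalition and retains half of the first-best surplus, up to an arbitrarily small additive error.

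## 1. Introduction

A sponsor who matches private contributions must worry that contributors will organize to harvest the match. Under the Quadratic Finance (QF) mechanism of Buterin, Hitzig and Weyl (2019, henceforth BHW), a citizen pays $x^2$ to cast $x$ votes for a good, and the good receives the square of the total vote. Citizens who act separately then fund it efficiently. But a group of $k$ citizens can spread $z$ votes among its members and pay only $z^2/k$. BHW single out collusion as perhaps the hardest problem for their design.

There are two natural responses. The sponsor can guess who is connected to whom and reduce their match, which requires knowledge that QF was meant to do without. Or she can keep votes secret and hope that cartels dissolve as their members quietly shirk. Secrecy alone does not work. Shirking lowers the grant, the grant is public, and a contract can punish everyone when it falls short.

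We make that punishment expensive. In *Randomized Quadratic Finance* (RQF), the sponsor perturbs the tally with exponential noise of standard deviation $\sigma$, so shortfalls occur even when nobody shirks. She also accepts negative votes, so anyone who collects the cartel's fines will secretly vote against the good. The cartel can then buy extra votes only by destroying money. We show that it must destroy at least $2\sigma$ per vote, however many members it has.

We prove three main results. The first and third assume secret votes, self-interested members who can all vote, and goods that harm no one.

1. **Deterrence (Theorem 1).** Suppose utilities are commonly known and concave in the square root of funding. A cartel whose honest votes, summed over goods, are at most $\sigma$ can do no better than to leave funding unchanged. The sponsor need not know who belongs to it. For square-root utilities, the cartel's beliefs about outsiders' support are irrelevant.

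2. **The exact cost of deterrence (Theorem 2).** For square-root utilities, RQF is strategy-proof and its worst-case welfare loss is $\sigma^2$. No voluntary, strategy-proof mechanism with nonnegative payments deters the same cartels in large populations at a smaller loss, provided best replies exist. Deterring a cartel that holds a share $\rho$ of a good's benefits thus costs RQF less than a share $\rho^2$ of the surplus.

3. **All concave utilities, or all coalitions (Theorem 3).** Under complete information and a known bound on efficient funding, a variant deters small-stake cartels for all concave utilities, at a loss that vanishes with the stake. For one good and utilities concave in the square root of funding, it can be tuned to deter every coalition, including the whole society. It then retains half of the first-best surplus, up to an arbitrarily small additive error.

Section 2 gives background. Section 3 sets out the model and shows that simpler defenses fail. Section 4 defines RQF and proves the first two results. Section 5 treats variations, including the third result. Section 6 illustrates the magnitudes, and Section 7 concludes.

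## 2. Background

### 2.1 Collusion problems

BHW consider a sponsor who pays one tenth of the QF amount, and a hundred conspirators who each give \$1,000 to a sham project. The project receives \$1,000,000. A member who gives nothing lowers the grant to \$980,100, and under equal sharing she gains by doing so. BHW infer that a cartel unable to monitor payments is likely to unravel.

However, the members can agree to destroy the proceeds unless the grant reaches \$1,000,000. Then nobody shirks and nothing is destroyed. A defense must work against all such contracts, including those in which a mediator sends random private instructions.

### 2.2 Literature

Existing defenses of QF reduce the match for contributors who appear connected (Buterin 2019b; Miller, Weyl and Kanich 2025), or prevent voters from proving how they voted (Benaloh and Tuinstra 1994; Buterin 2019a). We take the second technology as given. Pasquini (2020) studies reciprocal backing, and Freitas and Maldonado (2022) show that QF is efficient under incomplete information only in special cases.

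When a coalition can dictate its members' reports, the results for strategy-proof and robust mechanisms are largely negative (Green and Laffont 1979; Schummer 2000; Bierbrauer and Hellwig 2016). Positive results use a known prior (Laffont and Martimort 2000; Che and Kim 2006), or ask fully informed citizens to agree on cost shares (Corchón and Wilkie 1996).

Our argument draws on the theory of teams. Holmström (1982) showed that a team needs a budget breaker, and Eswaran and Kotwal (1984) observed that the budget breaker wants the team to fail. Abreu, Milgrom and Pearce (1991) tied the cost of punishment to likelihood ratios. Legros and Matthews (1993) and Rahman and Obara (2010) showed how randomization and mediation can rescue a team, unless deviations cannot be attributed. Lemma 2 combines these ideas. Here the sponsor designs the team's technology so that the team fails. Our payments are those of Clarke (1971), with scalar messages as in Johari and Tsitsiklis (2009).

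Noise has been used against collusion before. McSherry and Talwar (2007) obtain approximate guarantees that weaken with coalition size. Ortner and Chassang (2018) and von Negenborn and Pollrich (2020) randomize incentives to obstruct bargaining. The closest work is Breckenridge et al. (2025), who perturb the published tally of a binary vote to raise the cost of outcome-contingent bribes (see also Dal Bó 2007). We study contracts among the voters themselves, obtain exact deterrence for any number of members, and determine its least possible cost.

## 3. Model

### 3.1 Individual preferences and welfare

There are $N$ citizens with verified identities and finitely many goods $p$. We drop the index $p$ when discussing one good. Citizen $i$ values funding $F\ge0$ at $V_i(F)$. Each $V_i$ is continuous, nondecreasing, concave, continuously differentiable for $F>0$, and zero at zero. Utility is additive across goods and linear in money. As in BHW's baseline, citizens ignore the sponsor's deficit.

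Write $V_C=\sum_{i\in C}V_i$, and omit the subscript for the whole society. Welfare from a good is $E[V(F)-F]$. Its first-best value is $W^*$, attained at $F^*$.

We say that $V_i$ has **curvature** $r\in[0,1)$ if it is a concave function of $F^{1-r}$, or equivalently if $F^rV_i'(F)$ is nonincreasing. Every utility has curvature $0$. Curvature $1/2$ means concavity in $S=\sqrt F$.

The leading example is **square-root utility**, $V_i=2a_iS$, where $a_i\ge0$ is the citizen's **stake**. With $A=\sum_i a_i$, we have $F^*=W^*=A^2$, and the welfare loss is $E(S-A)^2$.

### 3.2 Funding mechanisms

A mechanism for one good gives each citizen a message set containing $[0,\infty)$. Each message profile determines a distribution of $F$ with finite mean, and expected payments $t_i\ge0$. Messages and payments are secret, and $F$ is public.

**Definition 1 (Admissible Mechanisms).** A mechanism is *admissible* if it is:

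- *voluntary*: message $0$ costs nothing;
- *strategy-proof*: for square-root utility with stake $a_i$, message $a_i$ is optimal against all messages of the others;
- *regular*: against any finitely supported distribution of the others' messages, some message minimizes $E[c(S-y)^2+t_i]$, for all $c,y>0$.

Its *loss* is the supremum of $E(S-A)^2$ over truthful profiles of stakes.

Regularity serves only to ensure that a best reply exists. QF is admissible and has loss zero.

### 3.3 Cartels

A cartel is a set $C$ of $k$ citizens who know one another's utilities. Its agreement is hidden, so outsiders do not react to it.

**Definition 2 (Side Contracts).** A *contract* consists of a random state $\omega$, independent of the sponsor's randomness, a private recommendation to each member determined by $\omega$, and integrable transfers $s_i$. The transfers may depend on $\omega$ and on everything the sponsor publishes about all goods. They must always satisfy
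$$B:=-\sum_{i\in C}s_i\ge0 .$$
We call $B$ the amount *burned*. The contract is *obedient* if following the recommendation is optimal for each member, given her information, when the others follow theirs.

Transfers may be arbitrarily large, and members may have no stake of their own. Everyone who pays or receives a transfer is a member. The cartel chooses an obedient contract to maximize its joint payoff
$$\Pi=E\sum_p\big[V_C^p(F^p)-T^p\big]-EB,\qquad T^p=\sum_{i\in C}t_i^p .$$
It can divide this payoff as it likes through lump sums.

### 3.4 Vulnerable mechanisms

Consider one good and square-root utilities. Citizen 1, the *organizer*, has stake $a>0$. An outsider truthfully reports a stake $K\ge0$. Everyone else has stake zero and reports it unless hired.

The organizer hires as follows. Fix $D>a$ and an integer $\ell\ge2$, and put $n=\ell^2$, $b=D/n$ and $\eta=D/\ell$. From $n$ helpers, the mediator draws a number $J$ uniformly from $\{n-\ell+1,\dots,n\}$, and then a uniformly random set $I$ of size $J$. Helpers in $I$ are told to report $b$ and receive $2bS$. The others are told to report $0$ and receive nothing. The organizer is not told $I$.

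Helpers obey by strategy-proofness. Their reports total between $D-\eta$ and $D$, and a payment of $2DS$ from the organizer covers their receipts.

**Lemma 1 (Cheap Helpers).** *In an admissible mechanism, for any fixed message of the organizer, the helpers' joint payoff is at least $2D\,ES-4D\sqrt{EF/\ell}$.*

**Proof.** Let $\mu(I)$ be the mean of $S$ given $I$, and let $\mu_j$ be its average over sets of size $j$. A helper in $I$ weakly prefers $b$ to $0$, so
$$0\le t_i\le 2b\,[\mu(I)-\mu(I\setminus\{i\})].$$
Given $J=j$, the helpers' expected payments are therefore at most $2bj(\mu_j-\mu_{j-1})\le2D(\mu_j-\mu_{j-1})$. Averaging over $j$, the sum telescopes to at most $2D\mu_n/\ell$. Since $\mu_n^2\le E[F\mid J=n]\le\ell\,EF$, payments are at most $2D\sqrt{EF/\ell}$.

Expected receipts are at least $2(D-\eta)ES$, and $\eta\,ES\le D\sqrt{EF/\ell}$. ∎

**Proposition 1 (Failure of Simpler Defenses).** *Fix $a,G>0$ and $K,\varepsilon\ge0$. For all large enough $N$, in every admissible mechanism with loss at most $\varepsilon^2$, the organizer's cartel can earn at least $G$ in each of these cases:*

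1. *funding is a deterministic function of the messages;*
2. *the only messages are nonnegative stakes;*
3. *the organizer can commit to message $0$, because he has no vote or can prove that he abstained.*

**Proof.** The organizer sends $0$ and pays $2DS$. In case 3 there is no incentive to check. In case 2, strategy-proofness makes $ES$ nondecreasing in his report, so $0$ maximizes his payoff $-2(D-a)ES-t_1$.

In case 1, let $S_I$ be the outcome under obedience, and require him also to burn $2D(S_I-S)_+$. His payoff becomes $2aS-2D\max(S,S_I)-t_1$. This is greatest at $S=S_I$ and $t_1=0$, which message $0$ achieves.

In each case $ES\ge D-\eta-\varepsilon$ and $\sqrt{EF}\le K+D+\varepsilon$. Lemma 1 gives
$$\Pi\ge 2a(D-\eta-\varepsilon)-4D(K+D+\varepsilon)/\sqrt\ell .$$
Take $D$ large, and then $\ell$ large. ∎

An admissible defense with bounded loss therefore needs randomness, messages beyond nonnegative stakes, and a secret vote for every party to the contract.

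## 4. Design and Analysis

Our mechanisms have a common form. Each citizen secretly casts a vote $x_i\in\mathbb R$, and the tally is $X=\sum_i x_i$. The sponsor secretly draws an exponential variable $Z$ with mean $\sigma$, independently across goods. She publishes $Y=X-Z$ and grants $F=f(Y)$. Citizen $i$ pays in expectation
$$t(x_i,X)=\int_0^{x_i}v\,m(X-x_i+v)\,dv. \tag{1}$$
Her marginal price is thus $x_i\,m(X)$. The schedules $f$ and $m$ are nonnegative, nondecreasing and left-continuous. Primes denote left derivatives, and we take random votes to be bounded.

Integration by parts gives
$$E\,[h(Y)+\sigma h'(Y)]=h(X) \tag{2}$$
for locally Lipschitz $h$ with $h$ and $h'$ bounded on left half-lines. The sponsor implements (1) by charging $t(x_i,Y)+\sigma\,\partial_2t(x_i,Y)$, which is nonnegative because $m$ is nondecreasing. A citizen's bill thus tells her nothing beyond her own vote and $Y$.

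Let $U_i(X)=E\,V_i(f(X-Z))=\sigma^{-1}\int_{-\infty}^XV_i(f(y))e^{-(X-y)/\sigma}dy$. Differentiating,
$$U_i(X)+\sigma U_i'(X)=V_i(f(X)). \tag{3}$$

**Definition 3 (Randomized Quadratic Finance).** RQF has $f(y)=(y+\sigma)^2$ and $m(y)=2$ for $y>0$, and $f(y)=m(y)=0$ for $y\le0$.

A funded good receives $(X+\sigma-Z)^2$, which is QF with one extra vote of mean zero. A citizen pays $x_i^2$ if the good is funded both with and without her vote. She pays nothing if it is funded in neither case.

### 4.1 Baseline analysis

Apply (2) to $h(y)=y_+$ and to $h(y)=y_+^2+\sigma^2(1-e^{-y_+/\sigma})$. For $X\ge0$ this gives
$$ES=X,\qquad \operatorname{Var}S=\sigma^2(1-e^{-X/\sigma}). \tag{4}$$

Suppose $g(S)=V_i(S^2)$ is concave. For $X>0$, equations (3) and (4) give
$$\sigma U_i'(X)=E\,[g(X+\sigma)-g(S)]\ge g'(X+\sigma)\,E[X+\sigma-S]=\sigma g'(X+\sigma).$$
Hence $\sigma U_i''=g'(X+\sigma)-U_i'\le0$, so $U_i$ is concave on $[0,\infty)$, with $U_i(0)=0$. Unless $V_i\equiv0$, we also have $U_i'>0$ on $(0,\infty)$ and $U_i'(0+)=g(\sigma)/\sigma>0$.

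**Proposition 2 (Efficiency of RQF).** *Suppose all utilities have curvature $1/2$ and $V\not\equiv0$. Under complete information, RQF has a unique pure equilibrium with a positive tally, given by $x_i=U_i'(X)/2$. Its welfare is at least $(1-\rho-\rho^2)W^*$, where $\rho=\sigma/\sqrt{F^*}$. For square-root utilities, welfare exceeds $(1-\rho^2)W^*$. RQF is admissible and has loss $\sigma^2$.*

**Proof.** At a positive tally, the first-order conditions are $2x_i=U_i'(X)$. They sum to $2X=U'(X)$, whose unique positive solution maximizes $U(X)-X^2$ on $[0,\infty)$. The resulting votes are nonnegative. Against a nonnegative net vote of the others, citizen $i$'s payoff is the concave function $U_i(X)-x_i^2$ while $X\ge0$, and is constant for lower votes. So the first-order conditions suffice.

Put $g(S)=V(S^2)$ and $S^*=\sqrt{F^*}$. Concavity gives $g(S^*)\ge S^*g'(S^*)=2F^*$, so $F^*\le W^*$ and $g(S^*)\le2W^*$. It also gives $g(S)\ge g(S^*)\,[1-(S^*-S)_+/S^*]$. At tally $S^*$, equation (4) implies $E(S^*-S)_+\le\sigma/2$, so $U(S^*)\ge g(S^*)-\rho W^*$. Equilibrium welfare is therefore at least
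$$U(S^*)-F^*-\sigma^2\ge(1-\rho-\rho^2)W^*.$$

For square-root utility, the derivative of $i$'s payoff in her vote is $2(a_i-x_i)$ when $X>0$ and zero otherwise. So $x_i=a_i$ is dominant, and (4) gives the loss. Regularity holds because the objective in Definition 1 is continuous in the vote, constant for very negative votes, and tends to infinity for large ones. ∎

We call these equilibrium votes *honest*.

### 4.2 Intuition

Any member can shade her vote, and the effect on $Y$ is the same whoever does so. If we add up the members' incentives to shade, transfers between them cancel and only burned money remains. Exponential noise ensures that a little shading makes no outcome much more likely. A cartel that burns a lot after shading must therefore burn almost as much without it.

Write $z=\sum_{i\in C}x_i$ for the cartel's net vote and $K=X-z$ for that of outsiders. Both may depend on $\omega$.

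**Lemma 2 (Cost of Discipline).** *Take any mechanism of the above form, and constants $\lambda^p\ge0$ with $\sum_p\lambda^p\le\sigma$. Every obedient contract satisfies*
$$EB\ \ge\ E\sum_p\lambda^p\big[z^p\,m(X^p)-(U_C^{p})'(X^p)\big].$$
*Consequently $\Pi\le E\sum_p\Psi^p$, where, for each good,*
$$\Psi=U_C(X)+\lambda\,[U_C'(X)-z\,m(X)]-T. \tag{5}$$

**Proof.** Fix $\delta>0$. Let one member lower her vote on each good $p$ by $\delta\lambda^p$, whatever her recommendation. The resulting joint law of $\omega$ and $(Y^p)_p$ does not depend on which member deviates. Write $E_\delta$ for expectation under this law.

Given $\omega$, the density of $(Y^p)_p$ under obedience is
$$\prod_p\sigma^{-1}e^{-(X^p-y^p)/\sigma}\,\mathbf 1\{y^p<X^p\}.$$
The density after the deviation is at most $e^{\delta\sum_p\lambda^p/\sigma}\le e^\delta$ times this. So transfers remain integrable, and $B\ge0$ gives
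$$\sum_{i\in C}(E_\delta s_i-Es_i)=EB-E_\delta B\ge-(e^\delta-1)EB .$$

Apart from transfers, member $i$ gains
$$\delta\,E\sum_p\lambda^p\big[x_i^p\,m(X^p)-(U_i^{p})'(X^p)\big]+o(\delta),$$
by (1) and bounded convergence. Obedience makes each member's total gain nonpositive. Sum over members, divide by $\delta$, and let $\delta\to0$. ∎

Consider RQF with one good, a cartel of stake $a$, and a positive tally. The lemma says that $EB\ge2\sigma\,E(z-a)$. Each extra vote is worth $2a$ and costs at least $2\sigma$.

Interrogating members after the vote does not help. A member who shades knows her recommendation and $Y$, so she can say exactly what she would have said had she obeyed.

### 4.3 Incorporating cartels

A cartel can always share its benefits equally. In the **pooling contract**, member $i$ receives $\sum_p[V_C^p(F^p)/k-V_i^p(F^p)]$ and casts a $k$-th of the cartel's honest vote. This may reduce the members' payments, but it leaves funding unchanged.

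**Theorem 1 (Deterrence).** *Consider RQF and a cartel whose members' utilities have curvature $1/2$. Let outsiders cast fixed net votes $K^p\ge0$. Let $\bar z^p$ be the unique positive solution of $2z=(U_C^{p})'(K^p+z)$, or zero if $V_C^p\equiv0$. Suppose that*
$$\sum_p\bar z^p\le\sigma .$$
*Then pooling with net votes $\bar z^p$ is optimal among all obedient contracts. Every optimal contract, almost surely, burns nothing and casts net vote $\bar z^p$ on each good that the cartel values.*

*If $V_C^p=2a^p\sqrt F$ for each $p$, then $\bar z^p=a^p$. The same conclusions then hold for any bounded random $K^p\ge0$, whatever the members know about them.*

**Proof.** Under pooling, each member has utility $V_C/k$. The vote $\bar z/k$ meets her first-order condition, which suffices as in Proposition 2. So pooling is obedient, and on each good it yields
$$\pi=U_C(K+\bar z)-\bar z^2/k .$$
We find $\lambda\in[0,\bar z]$ for each good such that $\Psi\le\pi$ for all votes. If $V_C\equiv0$, take $\lambda=0$. Now suppose $V_C\not\equiv0$.

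*Payments.* We claim that $T\ge z_+^2/k$. Only $z>0$ needs proof, and then $X\ge z>0$. If all members have $x_i\le X$, each pays $x_i^2$ by (1), and Cauchy–Schwarz applies. Otherwise some member has $x_i>X$, and she alone pays $2x_iX-X^2\ge X^2\ge z^2$.

*Positive tallies.* Set
$$\lambda=\frac{2\bar z\,(1-1/k)}{2-U_C''(K+\bar z)}\in[0,\bar z].$$
For $X=K+z>0$, the payment bound gives $\Psi\le\psi(z)$, where
$$\psi(z)=U_C(X)+\lambda U_C'(X)-2\lambda z-z_+^2/k .$$
By (3),
$$U_C(X)+\lambda U_C'(X)=\Big(1-\frac\lambda\sigma\Big)U_C(X)+\frac\lambda\sigma\,V_C\big((X+\sigma)^2\big).$$
Both functions on the right are concave, and $\lambda\le\sigma$. So $\psi$ is concave for $z>-K$, and strictly concave for $z>0$. Moreover,
$$\psi'(\bar z)=2\bar z(1-1/k)-\lambda\,[2-U_C''(K+\bar z)]=0 .$$
Hence $\psi$ has the unique maximizer $\bar z$, where it equals $\pi$.

*Nonpositive tallies.* For $X\le0$ we have $\Psi=-T\le0$. Concavity gives $U_C(K+\bar z)\ge2\bar z(K+\bar z)$, so $\pi>0$.

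Thus $\Psi\le\pi$ always, and on a valued good equality requires $z=\bar z$. Since $\sum_p\lambda^p\le\sigma$, Lemma 2 gives $\Pi\le\sum_p\pi^p$. So pooling is optimal, and any optimal contract has $z=\bar z$ almost surely on valued goods. For such a contract the payment bound gives $\Pi\le\sum_p\pi^p-EB$, so $B=0$ almost surely.

For square-root utility, $U_C(X)=2aX_+$. Then $\bar z=a$ and $\lambda=a(1-1/k)$ do not depend on $K$, and the argument applies to each realization of $K$. ∎

When outsiders vote honestly, $\bar z^p$ is the sum of the members' honest votes. Suppose, then, that society splits into any number of cartels, each with honest votes totaling at most $\sigma$. Pooling is a best response for each when the others pool, and funding is distributed exactly as in Proposition 2.

### 4.4 Optimality of the mechanism

RQF gives up $\sigma^2$ to deter a stake of $\sigma$. We now show that no other noise, payment rule or message space does better.

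**Theorem 2 (Exact Cost of Deterrence).** *Fix $a>\varepsilon\ge0$, $K\ge0$ and $G>0$. For all large enough $N$, the following holds in every admissible mechanism with loss at most $\varepsilon^2$. In the society of Section 3.4, the organizer with stake $a$ has an obedient contract with stakeless helpers whose joint payoff is at least $G$. Its transfers depend only on $F$ and the mediator's draw.*

The difficulty is that an arbitrary mechanism may give the organizer many ways to undo his helpers' votes. We fine him quadratically for missing a target, and choose a target that he does not want to undershoot by much.

**Proof.** Increasing $\varepsilon$ if necessary, assume $0<\varepsilon<a$. Hire helpers as in Section 3.4. Put $c=(D-a)/\varepsilon$ and $y_0=K+D$. Let $H$ be a positive integer, and put $\kappa=2H(H+2\varepsilon)$.

*Step 1: the organizer's contract.* For a target $y\in[y_0,y_0+H]$, he pays
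$$2DS+c\,(S-y-\varepsilon)^2 .$$
Whatever the helpers do not receive is burned. Since $c\varepsilon=D-a$, his payoff simplifies to
$$-c\,(S-y)^2-t_1-2(D-a)y-(D-a)\varepsilon. \tag{6}$$
We recommend to him a message attaining
$$R(y)=\min E\big[(S-y)^2+t_1/c\big],$$
which exists by regularity. The contract is then obedient.

*Step 2: the fine is small.* He could report the stake $u=y-y_0\in[0,H]$. The reports would then sum to within $\eta$ of $y$, so the loss bound gives $E(S-y)^2\le(\varepsilon+\eta)^2$. Reporting $u$ instead of $0$ raises $ES$ by at most $u+2\varepsilon$. A citizen with stake $u$ weakly prefers $u$ to $0$, so $t_1\le2u(u+2\varepsilon)\le\kappa$. Therefore
$$0\le R(y)\le\bar R:=(\varepsilon+\eta)^2+\kappa/c .$$

*Step 3: choosing the target.* Let $y_j=y_0+j/H$ for $j=0,\dots,H^2$. Let $\beta_j=ES-y_j$ under the message recommended for $y_j$. Using that message at target $y_{j-1}$ shows that
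$$R(y_{j-1})\le R(y_j)+2\beta_j/H+1/H^2 .$$
Summing over $j=1,\dots,H^2$ gives $-\bar R\le(2/H)\sum_j\beta_j+1$. So some $j$ has $\beta_j\ge-(\bar R+1)/(2H)$. Take $y=y_j$.

*Step 4: the joint payoff.* Add the expectation of (6) to the bound in Lemma 1. Using $ES=y+\beta_j$, $y\ge D$ and $\sqrt{EF}\le y+\sqrt{\bar R}$, we obtain
$$\Pi\ \ge\ 2aD-c\bar R-(D-a)\varepsilon-\frac{D(\bar R+1)}H-\frac{4D\,(y_0+H+\sqrt{\bar R})}{\sqrt\ell}.$$
The right side does not depend on the mechanism. As $\ell\to\infty$, we have $\eta\to0$ and $c\bar R\to(D-a)\varepsilon+\kappa$. So the right side tends to a limit of at least
$$2(a-\varepsilon)D-\kappa-\frac{D\,(\varepsilon^2+\kappa/c+1)}{H}.$$
Choose $H\ge(\varepsilon^2+2)/(a-\varepsilon)$. Next choose $D$ so that $c\ge\kappa$ and $(a-\varepsilon)D-\kappa>G$. The limit then exceeds $G$, so some finite $\ell$ works, for every $N\ge\ell^2+2$. ∎

Any contract earning $G$ has $ES\ge G/(2a)$, so the resulting welfare loss is also unbounded. Together, Theorems 1 and 2 show that $\sigma^2$ is the smallest loss at which admissible mechanisms can keep the gains of cartels with stake $\sigma$ bounded as $N$ grows.

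## 5. Variations and Extensions

### 5.1 Budgeted matching funds

A sham project returns its grant to the cartel. Its utility is linear in $F$, so Theorem 1 does not cover it. Lemma 2 still applies when the sponsor scales QF by $\alpha$ and caps grants at $M$.

**Proposition 3 (No Profit from Sham Projects).** *Let $f(y)=\min(\alpha y_+^2,M)$, with $m$ as in RQF. Suppose a cartel values at most $d$ goods, each with $V_C(F)\le F$ and no votes from outsiders. If $\sigma\ge d\sqrt{\alpha M}/2$, every obedient contract has $\Pi\le0$.*

**Proof.** Take $\lambda=\sqrt{\alpha M}/2$ on these goods and $\lambda=0$ elsewhere. On these goods $z=X$. If $X>0$, then (3) and $U_C'\ge0$ give
$$U_C+\lambda U_C'\le V_C(f(X))\le\min(\alpha X^2,M)\le\sqrt{\alpha M}\,X=2\lambda z,$$
so $\Psi\le0$. In every other case $\Psi=-T\le0$. Apply Lemma 2. ∎

In the example of Section 2.1, $\alpha=0.1$ and $d=1$. Noise whose mean is 5% of the tally needed to reach the cap makes the scheme unprofitable for any number of conspirators.

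### 5.2 Negative contributions

Honest citizens never vote negatively in our model. However, because of the refund, two citizens who both cast very large negative votes can block a good for free. They gain nothing by doing so, but a sponsor may still want it to be costly.

If she knows that outside support is at least $K_0>0$, she can set $m(y)=2K_0/(K_0-y)$ for $y\le0$. Every nonzero vote then has a positive expected cost. Theorem 1 remains true when $K^p\ge K_0$ on the goods that the cartel values. Payments only rise, and they are unchanged under pooling. For $X\le0$ we now have
$$\Psi\le\lambda(K-X)\,m(X)\le2\bar zK<\pi,$$
and the rest of the proof is the same. We make no claim about cartels that a good actually harms.

### 5.3 Variations on functional form

Theorem 1 restricts both curvature and stakes. We can relax either restriction by letting funding and prices grow exponentially in the tally. In exchange, we give up strategy-proofness for square-root utilities.

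**Definition 4 (Exponential Finance).** Fix $M,L>0$ and let $Q(y)=Me^{y-L}$. *Exponential Finance* has $f=(1+\sigma)Q$ and $m=Q/L$.

The grant is $F=Q(X)\,\xi$, where $\xi=(1+\sigma)e^{-Z}$ has mean one. By (1), the expected payment is $Q(X)\varphi(x_i)/L$, where $\varphi(x)=x-1+e^{-x}$. Each citizen thus pledges the fraction $\varphi(x_i)/L$ of the grant, which is nearly quadratic for small votes.

Let $w_i(X)=E[\xi\,V_i'(Q(X)\xi)]$ be her marginal value for an expected dollar of funding. It is continuous and nonincreasing, and $U_i'=Qw_i$.

**Theorem 3 (General Utilities and Large Cartels).** *Suppose information is complete and all utilities have curvature $r\in[0,1)$.*

*(a) Exponential Finance has a unique pure equilibrium, given by $x_i=Lw_i(X)$. For a good with $F^*\le M$, its welfare is at least*
$$\frac{W^*}{1+(1-r)\sigma}-\frac ML .$$

*(b) Let outsiders cast their equilibrium votes, and let $\bar z^p$ be the sum of a cartel's equilibrium votes. Suppose that*
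$$\sum_p\frac{\bar z^p}{1+r\bar z^p}\le\sigma .$$
*Then pooling is optimal. Every optimal contract, almost surely, burns nothing and casts net vote $\bar z^p$ on every good.*

**Proof.** (a) The derivative of $i$'s payoff in her vote is $Q\,[w_i(X)-x_i/L]$, and the bracket is strictly decreasing. So best replies are characterized by $x_i=Lw_i(X)$. Summing gives $X=Lw(X)$, which has exactly one solution.

Define the convex function
$$\Gamma(Q)=Q+\frac{Q\ln(Q/M)-Q+M}{L}.$$
Since $\Gamma'(Q(X))=X/L$, the equilibrium value of $Q$ maximizes $E\,V(Q\xi)-\Gamma(Q)$. We have $\Gamma(Q)\ge Q$ always, and $\Gamma(Q)\le Q+M/L$ on $[0,M]$. Equilibrium welfare is therefore at least $E\,V(Q\xi)-Q-M/L$ for every $Q\in[0,M]$.

Take $Q=F^*/(1+\sigma)$, which is at most $F^*/(1+(1-r)\sigma)$. Curvature gives
$$E\,V(Q\xi)=E\,V(F^*e^{-Z})\ge V(F^*)\,Ee^{-(1-r)Z}=\frac{V(F^*)}{1+(1-r)\sigma},$$
and the bound follows.

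(b) Pooling is obedient by the characterization of best replies. On a good that the cartel does not value, take $\lambda=0$. Then $\Psi=-T$, which is negative unless all members abstain.

On a valued good, $\bar z>0$. Since $\varphi$ is convex and nonnegative with $\varphi(0)=0$, we have $T\ge(Q/L)\,k\varphi(z_+/k)$. Hence $\Psi\le\psi(z)$, where
$$\psi(z)=U_C+\lambda U_C'-\frac QL\big[\lambda z+k\varphi(z_+/k)\big]$$
and $U_C$, $Q$ and $w_C$ are evaluated at $K+z$. For any $\lambda$, the value $\psi(\bar z)$ is the pooling payoff. By (3), $\psi'=(Q/L)\Delta_\lambda$, where
$$\Delta_\lambda(z)=\Big(1-\frac\lambda\sigma\Big)Lw_C+\frac\lambda\sigma L(1+\sigma)V_C'\big((1+\sigma)Q\big)-\lambda(1+z)-k\varphi\Big(\frac{z_+}k\Big)-\varphi'\Big(\frac{z_+}k\Big).$$
For $\lambda\in[0,\sigma]$, this is nonincreasing in $z$, and strictly decreasing for $z>0$. So $\bar z$ is the unique maximizer of $\psi$ whenever $\Delta_\lambda(\bar z)=0$.

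At $\bar z$ we have $Lw_C=\bar z$, and therefore
$$\Delta_0(\bar z)=(k-1)(1-e^{-\bar z/k})\ge0 .$$
Curvature gives $V_C'(Q\xi)\ge e^{rZ}\,V_C'((1+\sigma)Q)$. Multiplying by $\xi$ and taking expectations,
$$(1+\sigma)V_C'\big((1+\sigma)Q\big)\le[1+(1-r)\sigma]\,w_C .$$
It follows that
$$\Delta_\lambda(\bar z)\le\bar z\,[1+\lambda(1-r)]-\lambda(1+\bar z)=\bar z-\lambda(1+r\bar z).$$
So $\Delta_\lambda(\bar z)=0$ for some $\lambda\in[0,\bar z/(1+r\bar z)]$. These multipliers sum over goods to at most $\sigma$. Lemma 2 now completes the proof as in Theorem 1. ∎

Two choices of parameters are of particular interest. Neither depends on $N$.

**All concave utilities.** Take $r=0$, $\sigma=\sqrt\rho$ and $L=1/\sqrt\rho$. Every cartel whose marginal values $w_C^p$ total at most $\rho$ is deterred. The welfare loss on a good with $F^*\le M$ is at most $\sqrt\rho\,(W^*+M)$.

**All coalitions.** Take one good, $r>0$ and $\sigma=1/r$. The condition in (b) then always holds, so even the whole society can do no better than to leave funding unchanged. If $F^*\le M$, welfare is at least $rW^*-M/L$, where $L$ may be as large as we like. Curvature $1/2$ gives half of the first-best surplus, up to this error.

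## 6. Applications

The design suits grant programs that have verified identities and receipt-free voting. Consider a project with square-root utilities and an efficient grant of \$1,000,000, so that $A=1000$. Suppose a group holding a tenth of the benefits, and no stake in other projects, forms a cartel of fifty.

Under QF, the cartel can enforce any tally by threatening to burn money. It maximizes $200(900+z)-z^2/50$ and casts $5{,}000$ votes. The grant becomes \$34,810,000.

Under RQF with $\sigma=100$, it casts its honest $100$ votes, and it would do the same with fifty thousand members. The expected welfare loss is below \$10,000, or 1% of the surplus. The grant has a standard deviation of about \$180,000. The loss is small because welfare is flat near the optimum.

Since $\sigma$ is an absolute quantity, it must be set with the scale of the projects in mind. A project whose tally is below $\sigma$ receives little more than a lottery ticket.

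## 7. Conclusion

With secret votes, negative votes and exponential noise, a cartel faces a free-rider problem that it cannot profitably solve, provided its stake is small enough. For square-root utilities, the least welfare cost of this protection among admissible mechanisms is exactly the square of the stake deterred.

The assumptions mark the limits of the result. One person with many identities has no incentive problem, so identity verification remains necessary (see Bennett et al. 2026). Groups that cooperate out of loyalty also need no contract, and for them the methods of Miller, Weyl and Kanich (2025) are complementary. Stakes add up across all the goods that one contract covers. We also assume that citizens optimize even over very small votes.

Two cases remain open: cartels whose members have private information about their own values, and cartels that oppose a good. We also do not know the largest share of the surplus that a noisy-tally mechanism can retain while resisting every coalition.
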